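# Identifiability in persistent Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistent Dynamic Bayesian Network describes faults that stay on once they occur and spread along a hidden causal graph to a few sensors. Inference algorithms for these models take the graph and its probability tables as given. We ask how much of them the sensors alone determine. In a static network, a binary leaf reveals a single number. We show that under persistence, for *every* directed acyclic graph and almost all tables, the law of one sensor determines the tables of all its ancestors up to finitely many alternatives. Finiteness cannot be improved to uniqueness: on an open set of parameters, the complete network on $n$ nodes is indistinguishable from a chain on $2^{n-1}$ nodes, and both have $2^n-1$ parameters. For persistent chains, trees and noisy-OR polytrees we find all the alternatives. The hidden graph is determined, including the length of every hidden chain, and the parameters are determined up to an explicit action of a product of symmetric groups.

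## 1 Introduction

Many failures are permanent on the time scale at which they are monitored. A worn bearing or a drifted calibration does not recover between two readings, and it can set off further failures that are just as lasting. Usually only the end of such a cascade is instrumented. The operator of a fleet of identical machines may have many recordings of the final symptom and none of its causes.

Šingliar and Dash [13] modeled such systems as persistent Dynamic Bayesian Networks (DBNs). They gave fast smoothing algorithms for persistent causal chains (PCCs), trees (PCTs) and polytrees (PPTs). In their basic model all causes are hidden and a single leaf is observed. A static network of this shape could never be learned. Even in latent tree models with all leaves observed, hidden nodes of degree two and the position of the root cannot be recovered [2, 9].

In this paper, we ask whether persistence makes the hidden model learnable. It largely does, because the *time* of the symptom carries a trace of every path that leads to it. For generic parameters we prove the following.

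- For chains, trees and noisy-OR polytrees, with any placement of sensors, the smallest such network that explains the sensors has a unique graph. Its parameters are unique up to one local move (Theorem 1).
- For arbitrary graphs and arbitrary tables, only finitely many networks with no more parameters explain the sensors (Theorem 2). Hiding the causes therefore loses no dimension, even when the tables are exponentially large.
- In that generality, the finitely many explanations can have very different graphs (Theorem 3).

The closest earlier work concerns phase-type distributions. Cumani [3] reordered the rates of an acyclic Markov chain to reach a canonical form. Rizk, Burke and Walsh [12] showed that equivalent Coxian representations correspond to permutations of the rates. Our treatment of a single chain is the discrete-time counterpart of these results, and the idea of permuting and sorting rates comes from them. Radulescu et al. [10] solve the inverse problem up to finite symmetries for certain Markov chains with $n$ states and $2n-1$ free rates. A persistent network instead has exponentially many joint states, with transition probabilities tied together by the graph. Other identifiability results use richer data: several observed children of a hidden node [1], the set of failed components at the moment of failure [7], or infection times throughout a network [8]. We also borrow three tools: the Jacobian criterion for the dimension of a latent model [5], factorization of exponential sums [11], and closed equations indexed by sets of nodes not yet reached [4, 6].

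The remaining sections proceed as follows. Section 2 reduces the question to survival curves. Section 3 treats chains and introduces the local move. Section 4 covers trees and polytrees, and Section 5 covers general networks. Section 6 concludes.

## 2 Notation and survival curves

The *prototype* is a directed acyclic graph $G$ of hidden binary variables. All are off at time 0, and a variable that turns on stays on. Suppose $v$ is off in slice $t-1$, and $A\subseteq Pa(v)$ is the set of its parents that are off in slice $t$. Then $v$ stays off in slice $t$ with probability $q_v(A)\in(0,1)$. Let $J_v$ be the first slice in which $v$ is on. The *survival curve* of $v$ is

$$S_v(t)=P(J_v>t).$$

We write $An(v)$ for $v$ together with its ancestors. A *source* is a node without parents.

**Sensors.** A sensor at $w$ is an observed, non-persistent child $O$ of $w$. It has distribution $f_0$ while $w$ is off and $f_1\ne f_0$ afterwards. We assume that every node lies in $An(w)$ for some $w$ with a sensor, since other nodes have no observable effect.

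The law of $O^1,O^2,\dots$ determines $S_w$ even if $f_0$ and $f_1$ are unknown. Indeed, $f_1$ is the limit law of $O^t$. Choose a bounded $\phi$ with mean zero under $f_1$ and $E\phi(O^1)\neq0$, and let $\mu$ be its mean under $f_0$. Then

$$E\phi(O^t)=\mu S_w(t),\qquad E[\phi(O^1)\phi(O^2)]=\mu^2S_w(2),$$

which gives $\mu$ and then $S_w$. We call two networks *equivalent* if they have the same survival curve at each sensor. This uses only the separate laws of the sensors.

**Gates.** The table of $v$ is *multiplicative* if

$$q_v(A)=r_v\prod_{u\in Pa(v)\setminus A}p_{uv}.\tag{1}$$

When all $p_{uv}<1$ this is the leaky noisy-OR, but we also allow $p_{uv}>1$. Every table with at most one parent is multiplicative, so (1) places no restriction on PCCs and PCTs. The parameters of a multiplicative network are the $r_v$ and $p_{uv}$. Those of a general network are the $q_v(A)$.

**Genericity.** A parameter vector $\theta$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. This excludes a set of measure zero. Each $S_v(t)$ is a polynomial in $\theta$, so proofs may use complex parameters. Parameters are *valid* if all table entries lie in $(0,1)$.

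**Lemma 1.** *Let $\theta$ be generic with $D$ coordinates. Suppose it is algebraic over the field $\mathbb F$ generated by the values of the sensor curves. Then there are finitely many equivalent networks with at most $D$ parameters, and all of them are generic.*

*Proof.* The field $\mathbb F$ has transcendence degree $D$, and $\mathbb F\subseteq\mathbb Q(\theta')$ for any equivalent $\theta'$. So $\theta'$ has exactly $D$ coordinates, is generic, and is algebraic over $\mathbb F$. On a fixed graph, the possible $\theta'$ form a countable complex algebraic set, which must be finite. Only finitely many graphs have at most $D$ parameters. ∎

**Exponential sums.** An *exponential sum* is a finite sum $\sum_\alpha c_\alpha\alpha^t$ with distinct nonzero $\alpha$ and nonzero $c_\alpha$. The $\alpha$ are its *poles*. Its values at $t\ge1$ determine its poles and coefficients. Hence an identity between exponential sums for $t\geq1$ holds for all integers $t$. We will make particular use of $t=-1$.

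## 3 PCC-DBN identification

### 3.1 Forward recurrences

For an arc $u\to v$ with $p=p_{uv}$, define the *transmission curve* $T_{uv}(t)=E\,p^{\max(t-J_u+1,\,0)}$. Separating the cases $J_u>t$ and $J_u\le t$ gives

$$T_{uv}(t)=p\,T_{uv}(t-1)+(1-p)S_u(t),\qquad T_{uv}(0)=1.\tag{2}$$

In a chain, $S_v(t)=r_v^tT_{uv}(t)$, and $S_v(t)=r_v^t$ at the source. If $S_u(t)=\sum c_\alpha\alpha^t$ and $p$ is not one of its poles, the solution of (2) is

$$T_{uv}(t)=\sum_\alpha c_\alpha\frac{(1-p)\alpha}{\alpha-p}\,\alpha^t+\Big(\sum_\alpha c_\alpha\frac{p(1-\alpha)}{p-\alpha}\Big)p^t.\tag{3}$$

Equation (2) then also holds at $t=0$, and so

$$T_{uv}(0)=T_{uv}(-1)=1.\tag{4}$$

### 3.2 Inverse recurrences

The forward recurrences can be undone one pole at a time. Let $S$ be an exponential sum with $S(0)=1$, and list its poles $a_1,\dots,a_n$ in *any* order. Put $\Delta_1=S$, $b_0=1$ and

$$\Delta_{k+1}(t)=\Delta_k(t)-a_k\Delta_k(t-1),\qquad b_k=\frac{\Delta_k(0)}{\Delta_k(-1)}.\tag{5}$$

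**Lemma 2.** *If $b_1,\dots,b_n$ are finite and nonzero, the chain $n\to\dots\to1$ with $r_k=b_k/b_{k-1}$ and $p_{k+1,k}=a_k/b_k$ has $S_1=S$.*

*Proof.* Set $S_k(t)=\Delta_k(t)/(\Delta_k(0)b_{k-1}^t)$. The sum $\Delta_n$ has the single pole $a_n=b_n$, so $S_n(t)=r_n^t$. For $k<n$ put $T(t)=r_k^{-t}S_k(t)$ and $p=a_k/b_k$. Since $\Delta_{k+1}(0)=(1-p)\Delta_k(0)$,

$$T(t)-pT(t-1)=\frac{\Delta_{k+1}(t)}{\Delta_k(0)b_k^t}=(1-p)S_{k+1}(t),$$

which is (2). ∎

### 3.3 Swaps

Exchanging two consecutive poles turns out to be a local operation. Consider a fragment $u\to v\to w$, and abbreviate $s=p_{uv}$, $r=r_v$ and $p=p_{vw}$. The *swap at $v$* replaces four parameters by

$$\tilde p=rs,\qquad 1-\tilde s=\frac{(1-p)(1-s)}{1-rs},\qquad \tilde r=\frac p{\tilde s},\qquad \tilde r_u=r_u\frac r{\tilde r}.\tag{6}$$

If $v$ is a source, we set $s=1$ and the swap just exchanges $p$ and $r$. Substitution shows that the swap is its own inverse. It is therefore birational and preserves genericity.

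**Lemma 3.** *The swap leaves $T_{vw}$ unchanged, whatever the curve $S_u$ is, provided $S_u(t)$ is replaced by $(r/\tilde r)^tS_u(t)$.*

*Proof.* Applying (2) twice shows that $T=T_{vw}$ is the solution of

$$T(t)-(p+rs)\,T(t-1)+p\,rs\,T(t-2)=(1-p)(1-s)\,r^tS_u(t)\qquad(t\ge1)$$

with $T(0)=T(-1)=1$. The swap exchanges $p$ with $rs$ and preserves the right side. ∎

For example, $(r_u,s,r,p)=(\frac9{10},\frac12,\frac23,\frac12)$ is swapped to $(\frac34,\frac58,\frac45,\frac13)$. With $u$ a source, both give $T(1)=49/60$ and $T(2)=1087/1800$.

## 4 Causal trees and polytrees

A *polytree* has no undirected cycle. We do not require it to be connected. Call a node *pinned* if it has a sensor or at least two children. Call it *loose* if it has at most one parent and neither it nor its parent is pinned. The loose nodes induce disjoint directed paths, say with $n_1,\dots,n_m$ nodes.

**Theorem 1.** *Let $(G,\theta)$ be a generic multiplicative polytree.*

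1. *A multiplicative polytree with at most as many parameters is equivalent to $(G,\theta)$ if and only if, up to renaming hidden nodes, it arises from $(G,\theta)$ by swaps at loose nodes. In particular, it has the same graph.*
2. *These swaps produce exactly $\prod_i(n_i+1)!$ parameter vectors, not necessarily all valid. They preserve the joint law of the $J_x$ over all nodes $x$ that are neither loose nor parents of loose nodes.*
3. *If $\theta$ is a valid noisy-OR parameter, exactly one valid vector among them has $p_{vw}<r_vp_{uv}$ at every loose $v$, with $p_{uv}=1$ at sources. That vector is again noisy-OR.*

Thus a chain of $n$ hidden nodes has at most $n!$ explanations of its size. A tree without loose nodes, such as the full binary trees used in the experiments of [13], has exactly one.

### 4.1 One sensor

With one sensor at $z$, the polytree is an *in-tree*: each node other than $z$ has exactly one child. The parents of a node fire independently, so

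$$S_v(t)=r_v^t\prod_{u\in Pa(v)}T_{uv}(t).\tag{7}$$

Let $\Gamma\subset\mathbb C^*$ be the free abelian group generated by the generic parameters. Exponential sums with poles in $\Gamma$ form the Laurent polynomial ring $\mathbb C[\Gamma]$. Its units are the sums with one pole.

**Lemma 4.** *The poles of $T_{uv}$ are $p_{uv}$ and the poles of $S_u$. No two terms merge when (7) is expanded. Each $T_{uv}$ is irreducible in $\mathbb C[\Gamma]$.*

*Proof.* By induction, the poles of $S_u$ are monomials, different from 1, in the parameters of $An(u)$. In (3) the coefficient of each $\alpha^t$ is nonzero. The coefficient of $p^t$, as a rational function of $p$, has a nonzero residue at each $\alpha$, so it is nonzero for generic $p$. The factors of (7) involve disjoint parameters, so no terms merge.

In the variable $p^t$, the sum $T_{uv}$ has degree one, a unit leading coefficient and a nonzero constant term. In any factorization, one factor is free of that variable up to a unit. It divides the leading coefficient, so it is a unit. ∎

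A *line* is a maximal path $v_n\to\dots\to v_1\to v_0$ whose interior nodes have exactly one parent. Its parameters are $p_k=p_{v_kv_{k-1}}$ and $r_k=r_{v_k}$ for $1\le k\le n$. Every parameter except $r_z$ belongs to exactly one line. The *rates* of the line are

$$a_k=p_k\,r_1\cdots r_{k-1}\qquad(1\le k\le n),$$

together with $a_{n+1}=r_1\cdots r_n$ if $v_n$ is a source. Call a pole $\alpha$ of an exponential sum *free* if every relation $\alpha\beta=\gamma\delta$ among its poles has $\alpha\in\{\gamma,\delta\}$.

**Lemma 5.** *The rates of a line are the free poles of $T=T_{v_1v_0}$. The swap at $v_k$ exchanges $a_k$ and $a_{k+1}$, and fixes $T$ and the other rates. The outcome of a sequence of swaps depends only on how it permutes the rates of each line.*

*Proof.* By Lemma 4, the poles of $T$ are $a_1,\dots,a_n$ and the poles of $S_{v_n}$ multiplied by $r_1\cdots r_{n-1}$. Each rate contains a parameter that occurs in no other pole, namely $p_k$ for $a_k$ and $r_n$ for $a_{n+1}$. So the rates are free. If $v_n$ is not a source, it has at least two parents. Each remaining pole then has the form $g\alpha_1\alpha_2$, where $\alpha_1,\alpha_2$ are poles of two factors in (7). Choosing other poles $\beta_1,\beta_2$ of these factors gives

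$$(g\alpha_1\alpha_2)(g\beta_1\beta_2)=(g\alpha_1\beta_2)(g\beta_1\alpha_2),$$

so that pole is not free.

The second claim follows from (6) and Lemma 3.

For the third, note that a swap reads and changes only parameters of its own line. These are determined by $T$ and the ordered rates. Indeed, $p_1=a_1$, then (2) gives $S_{v_1}$, and (4) and (7) give $r_1=1/S_{v_1}(-1)$. Next $T_{v_2v_1}=r_1^{-t}S_{v_1}$ and $p_2=a_2/r_1$, and so on up the line. ∎

**Lemma 6.** *Two generic multiplicative in-trees with the same curve $S_z$ are isomorphic after swaps. Moreover, the parameters are algebraic over the field generated by the values of $S_z$.*

*Proof.* We use induction on the number of nodes. In both trees $r_z=1/S_z(-1)$, so the products in (7) agree.

Let $H\subseteq\Gamma$ be the group generated by the ratios of poles of $S_z$. It is free abelian of finite rank and is the same for both trees. Divide each factor $T_{uz}(t)$ by $\alpha^t$ for one of its poles $\alpha$. By Lemma 4 the result lies in $\mathbb C[H]$ and is irreducible there. Unique factorization in $\mathbb C[H]$ matches the parents of $z$ in the two trees so that

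$$T'_{u'z}(t)=c\,g^t\,T_{uz}(t)$$

for constants $c$ and $g$. By (4), $c=g=1$.

By Lemma 5, $p'_{u'z}$ is a free pole of this common curve. Hence it is a rate of the line ending in $u\to z$. Swaps on that line move it to the first position, after which $p_{uz}=p'_{u'z}$. Now (2) gives $S_u=S'_{u'}$, and the induction hypothesis applies to $An(u)$. Doing this for every parent proves the first claim.

It follows that finitely many generic parameter vectors on a given in-tree have the curve $S_z$. If some parameter were transcendental over the field of values of $S_z$, automorphisms of $\mathbb C$ fixing that field would produce infinitely many. ∎

### 4.2 Several sensors

Each sensor reveals its own ancestors up to swaps, and we must fit these views together. Let $F(x)$ be the algebraic closure in $\mathbb C$ of the field generated by the parameters of $An(x)$. Write $F'$ for the same construction in a second network.

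**Lemma 7.** *In a generic in-tree, let $\theta'$ arise from $\theta$ by swaps. Suppose $F'(x')=F(x)$ for nodes $x,x'\ne z$. Then $x'=x$. If $x=v_j$ with $j\geq1$ on its line, the permutation of that line fixes position $j$ and preserves the set of positions above $j$.*

*Proof.* Call the parameters $p_{uv}$, and the $r_v$ of the sources, the *slots*. They correspond one-to-one to the positions of the rates. On the locus where $r_v=1$ for every non-source $v$, the swap (6) is defined, preserves the locus, and exchanges two adjacent slots.

A slot of $\theta'$ in $An(x')$ is a rational function of $\theta$ that lies in $F(x)$. It therefore involves only parameters of $An(x)$. Restricting to the locus shows that it is permuted from a slot of $An(x)$. The same holds with $\theta$ and $\theta'$ exchanged, so the permutation matches the slots of $An(x')$ with those of $An(x)$. On each line, both sets are upper segments of the positions, and they have equal size. So they coincide, $x'=x$, and the positions above $j$ are preserved.

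By Lemma 5 we may apply the permutation of positions $1,\dots,j$ first. Each remaining swap either acts birationally on the parameters of $An(x)$ or does not touch them, so it does not change their field.

Suppose position $j$ is moved. The permutation of $1,\dots,j$ is then a product $\sigma_1\tau\sigma_2$, where $\sigma_1,\sigma_2$ fix $j$ and $\tau$ is the swap at $v_{j-1}$. Within $An(x)$, its only effect is that $\tau$ multiplies $r_x$ by $r/\tilde r=r\tilde s/p$. This is a nonconstant function of three parameters that are algebraically independent of those of $An(x)$. It does not lie in $F(x)$, which contradicts $F'(x)=F(x)$. ∎

*Proof of Theorem 1, part 1.* A swap at a loose node preserves the sensor curves by Lemma 3. Conversely, let $(G',\theta')$ be equivalent to $(G,\theta)$ and have at most as many parameters. Lemma 6, applied at each sensor, shows that Lemma 1 applies, so $\theta'$ is generic. If a sensor sits at $w$ in $G$ and at $w'$ in $G'$, then $F(w)=F'(w')$, since both are the algebraic closure of the field of values of its curve.

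We first match the pinned nodes. If two nodes of a polytree have a common ancestor, the undirected path between them descends in both directions from one node $u$. Their common ancestors are then exactly $An(u)$. If both nodes carry sensors, $u$ is pinned. Conversely, every pinned node arises in this way from two sensors, possibly equal.

For algebraically independent parameters, the fields $F$ intersect as their parameter sets do. So the fields of pinned nodes are exactly the pairwise intersections of sensor fields other than $\overline{\mathbb Q}$. This gives a bijection $u\mapsto u'$ between the pinned nodes of $G$ and $G'$ with $F(u)=F'(u')$. It preserves sensors. It also preserves ancestry, which corresponds to inclusion of fields.

Fix a sensor node $w$. Lemma 6 identifies $An(w')$ with $An(w)$ so that the parameters differ by swaps. By Lemma 7, this identification sends each pinned $x'$ to $x$. Also by Lemma 7, the permutations are products of swaps at nodes that are neither pinned nor children of pinned nodes. These nodes are loose in $G$.

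Finally, the *block* of a pinned node $u$ consists of $u$, the unpinned nodes whose first pinned descendant is $u$, and all arcs into these nodes. The blocks partition the parameters, and a swap at a loose node acts inside one block. For each $u$, choose a sensor at or below it. Its identification maps the block of $u$ onto the block of $u'$, respects pinned tails of arcs, and matches parameters after swaps at loose nodes. The union of these maps is the required isomorphism. ∎

### 4.3 Invariants and a canonical form

*Proof of Theorem 1, parts 2 and 3.* A path of $n_i$ loose nodes supplies all adjacent transpositions of $n_i+1$ rates, and different paths move disjoint rates. The count follows from Lemma 5.

Suppose that all parameters lie in $(0,1)$ and that $p>rs$ at a loose node. From (6),

$$p<\tilde s\le1,\qquad p-r\tilde s=\frac{(1-r)(p-rs)}{1-rs}>0,$$

where $\tilde s=1$ only at a source. Hence $r<\tilde r<1$, and all new parameters again lie in $(0,1)$. For positive parameters, $p>rs$ means $a_k>a_{k+1}$. Bubble sort therefore reaches the sorted order through noisy-OR networks. Sorted order is unique, which proves part 3.

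It remains to show that the joint law is preserved. A noisy-OR network can be realized as

$$J_x=\min\Big(1+D_x,\ \min_{y\in Pa(x)}(J_y+D_{yx})\Big),$$

with independent delays satisfying $P(D_x\ge k)=r_x^k$ and $P(D_{yx}\ge k)=p_{yx}^k$. A loose node $v$ and its parent $u$ influence the other nodes only through $J_v+D_{vw}$, whose survival curve is $T_{vw}$. Apply Lemma 3 to the curve of $u$ conditional on the firing times of its parents. It shows that the swap preserves the conditional law of $J_v+D_{vw}$. The claim thus holds on the open set where the network is noisy-OR before and after the swap. It is a family of rational identities in $\theta$, so it holds wherever the swap is defined. ∎

## 5 General networks

We now allow any graph and any tables. The curves no longer factor, so a different argument is needed.

**Theorem 2.** *Let $G$ be any directed acyclic graph with generic tables. Then all table entries are algebraic over the field generated by the values of the sensor curves. Consequently, only finitely many persistent networks with at most as many parameters are equivalent to it.*

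By Lemma 1 it suffices to prove the first statement. For that, we may assume that $G=An(z)$ for a single sensor node $z$.

### 5.1 A backward recurrence

Call a set $U\ni z$ *rooted* if each of its other nodes has a child in $U$. Let $x_v^t$ indicate that $v$ is off in slice $t$. Write $x_U=\prod_{v\in U}x_v$ and $y_U(t)=E\,x_U^t$, and regard $q_v$ as a function of $x$. Then

$$y_U(t-1)=E\Big[x_U^t\prod_{v\in U}\frac1{q_v(x^t)}\Big].\tag{8}$$

To see this, condition on slice $t-1$. If a node of $U$ is on, the bracket is zero. Otherwise the division cancels the factors of $U$ in the probability of slice $t$, and the remaining factors sum to one.

Expand the bracket, using $x_v^2=x_v$, as $\sum_{U'}K(U,U')x_{U'}$. Each $U'$ that occurs is obtained from $U$ by adding parents of its nodes, so it is rooted. Thus $y(t-1)=Ky(t)$ for a triangular matrix $K$ indexed by the rooted sets. Its diagonal entries are

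$$K_U=1/\Lambda_U,\qquad \Lambda_U=\prod_{v\in U}q_v(U\cap Pa(v)).$$

Suppose the $\Lambda_U$ are distinct. Since $y(0)$ is the all-ones vector, diagonalizing $K$ gives

$$S_z(t)=\sum_Uc_U\Lambda_U^t,\qquad c_U=L_UW_U.\tag{9}$$

Here $L_U$ is the $\{z\}$-entry of a right eigenvector and $W_U$ is the sum of the entries of a left eigenvector. Back substitution yields

$$L_U=\sum_{\{z\}=U_0\subsetneq\dots\subsetneq U_k=U}\ \prod_{i<k}\frac{K(U_i,U_{i+1})}{K_U-K_{U_i}},\qquad
W_U=\sum_{U=U_0\subsetneq\dots\subsetneq U_k}\ \prod_{i<k}\frac{K(U_i,U_{i+1})}{K_U-K_{U_{i+1}}},\tag{10}$$

where $k=0$ is allowed.

No $c_U$ vanishes identically. To see this, choose a spanning in-tree of $U$ with root $z$. Use multiplicative tables with generic $r_v$, generic $p_{uv}$ on the tree, and $p_{uv}=1$ elsewhere. The $\Lambda_{U'}$ are then distinct and $\Lambda_U=\prod_{v\in U}r_v$. By (3) and (7),

$$c_U=\prod_{u\to v\text{ in the tree}}\frac{(1-p_{uv})\,\alpha_u}{\alpha_u-p_{uv}}\ne0,\tag{11}$$

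where $\alpha_u$ is the product of the $r$'s over $u$ and its ancestors in the tree.

### 5.2 Two parameters per pole

Each rooted set contributes two observable numbers, $\Lambda_U$ and $c_U$. We will assign at most two parameters to each set. Write

$$\frac1{q_v(x)}=\rho_v\Big(1+\varepsilon\sum_{\emptyset\ne B\subseteq Pa(v)}m_v(B)\,x_B\Big).\tag{12}$$

For fixed $\varepsilon\neq0$ this is a birational change of coordinates. We index the coordinates by pairs $(v,B)$, with $(v,\emptyset)$ standing for $\rho_v$.

Fix a topological order. For $v\ne z$, let $v^+$ be the *last* child of $v$. Let $\pi(v)=\{v,v^+,v^{++},\dots,z\}$. The *home* of $(v,B)$ is the rooted set $\pi(v)\cup B$. Order sets lexicographically: $U\succ U'$ if the first node on which they differ lies in $U$.

**Lemma 8.** *(a) If a rooted set $U$ contains $B\cup\{v\}$, then $U\succeq\pi(v)\cup B$. (b) A set is the home of at most two pairs. If there are two, they are $(v,B)$ and $(v^+,B\cup\{v\})$.*

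*Proof.* (a) Suppose the first difference is a node of $\pi(v)\cup B$ missing from $U$. It must be $u^+$ for some $u\in\pi(v)$, and the earlier node $u$ lies in $U$. Since $U$ is rooted, it contains another child of $u$, strictly between $u$ and $u^+$. The home has no node in that range, so this is an earlier difference, a contradiction.

(b) The set $B$ consists of the nodes of the home that precede $v$, so the home and $v$ determine $B$. Let $(v,B)$ and $(v',B')$ share a home, with $v<v'$. Then $v\in B'\subseteq Pa(v')$, so $v'\le v^+$. Also $v'\in\pi(v)$, so $v'\ge v^+$. Hence $v'=v^+$, which also rules out a third pair. ∎

*Proof of Theorem 2.* Form a square Jacobian matrix with one column per pair $(v,B)$. Its rows are the gradients of $-\log\Lambda_U$ for every home $U$, and of $\log c_U$ for every home of two pairs. Divide the rows of the first kind by $\varepsilon$, and multiply the column of each $\rho_v$ by $\varepsilon\rho_v$. Fix generic $\rho$ and $m$, and let $\varepsilon\to0$.

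By (12), the row of $\Lambda_U$ tends to 1 in the columns with $B\cup\{v\}\subseteq U$, and to 0 in the others.

Now let $U$ be the home of $(v,B)$ and $(v^+,B\cup\{v\})$, and put $\ell=|\pi(v)|-1$. The denominators in (10) have nonzero limits that depend only on $\rho$. The off-diagonal entries of $K$ are

$$K(U_0,U_1)=\varepsilon\Big(\prod_{u\in U_0}\rho_u\Big)\sum_{u\in U_0}\ \sum_{B':\,U_0\cup B'=U_1}m_u(B')+O(\varepsilon^2).$$

In particular, $W_U=1+O(\varepsilon)$.

Inside $U$, the only child of a node $u\in\pi(v)\setminus\{z\}$ is $u^+$. A chain contributing to $L_U$ must therefore add the nodes of $\pi(v)$ in order, at most one per step, and it needs at least $\ell$ steps. Hence

$$c_U=\varepsilon^\ell\big(\hat L+O(\varepsilon)\big),$$

where the bracket is a rational function regular at $\varepsilon=0$, and $\hat L$ collects the first-order terms of chains with exactly $\ell$ steps. The polynomial $\hat L$ in the variables $m$ has three properties.

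- It involves only those $m_u(B')$ with $B'\cup\{u\}\subseteq U$.
- It involves no $m_v(\cdot)$, because $v$ is added in the last step.
- It does involve $m_{v^+}(B\cup\{v\})$. The monomial $m_{v^+}(B\cup\{v\})\prod_{u\in\pi(v^+)\setminus\{z\}}m_{u^+}(\{u\})$ comes from exactly one chain, so it cannot cancel.

The row of $c_U$ tends to the gradient of $\log\hat L$ in the $m$-columns and to zero in the $\rho$-columns.

By Lemma 8, the limit matrix is block triangular when rows and columns are ordered by their homes. Its diagonal blocks are

$$(1)\qquad\text{or}\qquad\begin{pmatrix}1&1\\0&*\end{pmatrix}\quad\text{with }*\ne0.$$

So the Jacobian determinant is not identically zero.

Choose a point where this determinant and all $c_U$ are nonzero and the $\Lambda_U$ are distinct. Along any tangent vector,

$$\dot S_z(t)=\sum_U\big(\dot c_U+t\,c_U\dot\Lambda_U/\Lambda_U\big)\Lambda_U^t.$$

The sequences $\Lambda_U^t$ and $t\Lambda_U^t$ are linearly independent. If $\dot S_z$ vanishes for all $t\ge1$, then all $\dot c_U$ and $\dot\Lambda_U$ vanish, and so does the tangent vector. Thus the gradients of the polynomials $S_z(t)$ have full rank. The field they generate has transcendence degree equal to the number of parameters, which proves the theorem. ∎

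### 5.3 Chains imitate every network

**Theorem 3.** *Let $G=An(z)$ have $\kappa$ rooted sets. For a nonempty open set of valid tables on $G$, the curve $S_z$ is also the curve of a valid chain with $\kappa$ nodes.*

*Proof.* Give the nodes distinct powers of two as weights $\omega_v$, and let $\omega(B)=\sum_{v\in B}\omega_v$. In (12), replace the factor $\varepsilon$ of each term by $\varepsilon^{\omega(B)}$. Then $K(U_0,U_1)$ is divisible by $\varepsilon^{\omega(U_1\setminus U_0)}$, so (10) gives

$$c_U=\varepsilon^{\omega(U\setminus\{z\})}\big(C_U+O(\varepsilon)\big).$$

The rational function $C_U$ of $(\rho,m)$ is nonzero, as (11) shows on taking $p_{uv}=1+\varepsilon^{\omega_u}$ along a spanning in-tree of $U$. Fix generic $m$ and generic $\rho_v$ close to $2^{\omega_v}$. For small $\varepsilon>0$ the tables are valid.

List the poles $a_1,\dots,a_\kappa$ by increasing $\omega(U)$, with coefficients $c_1,\dots,c_\kappa$, and put $a_0=1$. As $\varepsilon\to0$, the $a_k$ tend to a strictly decreasing positive sequence and $c_{k+1}/c_k\to0$. In (5),

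$$\Delta_k(t)=\sum_{j\ge k}c_ja_j^t\prod_{i<k}(1-a_i/a_j),$$

and the term $j=k$ dominates at $t=0$ and $t=-1$. Hence $b_k/a_k\to1$. The table entries of the chain in Lemma 2 are $b_k/b_{k-1}$ and $a_k/b_{k-1}$. Both tend to $\lim a_k/a_{k-1}\in(0,1)$. So the chain is valid for small $\varepsilon$, and it stays valid under small changes of the tables of $G$. ∎

This shows that the size restriction in Theorem 2 is not a formality. It also shows that the theorem cannot be strengthened to recover the graph. The complete acyclic graph on $n$ nodes has $\kappa=2^{n-1}$ and $2^n-1$ parameters, exactly as many as a chain on $\kappa$ nodes. For instance, a fully connected network of five faults can be indistinguishable from a chain of sixteen. Both models use all $2\kappa-1$ degrees of freedom of a normalized exponential sum with $\kappa$ poles.

## 6 Conclusions and future work

Persistence was introduced to make inference cheap, and it also makes hidden causes identifiable. One sensor determines every table above it up to finitely many choices. For chains, trees and noisy-OR polytrees, the graph is determined and the remaining choices are permutations along runs of loose nodes. They affect posterior queries only for the loose nodes and their parents, and they disappear once sensors are placed so that no node is loose.

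Two questions remain open. The first is to list the alternatives for polytrees with arbitrary multi-parent tables, where we have shown only that the list is finite. The second is statistical. Our results concern exact laws, and (11) shows that the trace of a remote cause contains a factor $1-p_{uv}$ for every arc on the way. We have not determined how many recordings are needed to detect it.
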